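# Minimax Exponents for the Outcome Cost of Mirror-Relaxed Optimal Transport under Curvature Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-relaxed optimal transport (OT) bounds a partially identified causal quantity by coupling two arms under a covariate penalty and reporting the outcome cost of that coupling. When the Hessian of the Brenier potential is bounded above and below, the known estimation error is $N^{-1/\max(4,d)}$ up to a logarithm, where $d$ counts outcome and covariate coordinates. We determine how far this can be improved. We take squared Euclidean costs, a fixed penalty, bounded supports and a common covariate law, and impose no bounds on the densities. For every $d\ge3$, no estimator improves the known rate by more than a factor of order $\log N$. For one outcome and one covariate the known rate is not sharp: the minimax rate is $N^{-1/3}$ up to a factor $(\log N)^{1/3}$, and the plug-in estimator attains it to that accuracy. The lower bounds hide a net rotation inside the optimal coupling. The upper bound comes from a planar stability inequality for smooth functionals of optimal couplings, with the sharp exponent $2/3$.

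## 1 Introduction

An experiment reveals the law of each potential outcome but not their joint law, so quantities such as the mean squared treatment effect can only be bounded. Covariates tighten the bounds, at the price of a conditional OT problem (Ji et al., 2023). Lin et al. (2025) replace the conditioning by a penalty on two "mirror" copies of the covariates, and report the outcome cost $V$ of the resulting coupling. If the Hessian of the Brenier potential lies between $\lambda^{-1}I$ and $\lambda I$, their plug-in estimator has error at most of order

$$\gamma_{N,d}=\begin{cases}N^{-1/4},&d\le3,\\ N^{-1/4}\sqrt{\log N},&d=4,\\ N^{-1/d},&d\ge5.\end{cases}$$

The paper *Partial Identification via Optimal Transport under Complex Constraints on Treatments and Potential Outcome Measures*, cited below as PIOT, carries this program to several arms and distinct outcome spaces. Its Theorem 4 states the profile $\gamma_{N,d}$ for the penalized value, and its Remark 7 identifies the two-arm case with the bound of Lin et al. Its Theorem 7 asserts a root-$N$ rate for $V$ at a fixed law, under a differentiability assumption. This leaves a wide gap between $\gamma_{N,d}$ and $N^{-1/2}$. We ask which rate the curvature condition itself delivers for $V$.

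One obstacle is that $V$ is a single smooth average over the coupling. Lower bounds for the whole transport map (Hütter & Rigollet, 2021) do not apply, because local errors can cancel in an average. Lower bounds for the quadratic transport cost (Niles-Weed & Rigollet, 2022; Manole & Niles-Weed, 2024) have order $(N\log N)^{-2/d}$, roughly the square of what is needed. Under additional regularity, central limit theorems are available for scalar transport functionals (Kono, 2026) and for the conditional bound (Lin et al., 2026).

Another obstacle appears in low dimension. The rate $N^{-1/4}$ comes from bounding the error of the coupling by the $W_2$ error of its marginals (Manole et al., 2024; Balakrishnan & Manole, 2025). In the standard example of such a $W_2$ error, a mass $N^{-1/2}$ crosses a gap in the support. That changes a bounded average by only $N^{-1/2}$. General stability results also measure the error of the coupling in a transport distance (Li & Nochetto, 2021; Ford, 2026), and so do not use cancellation.

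We make three contributions, in the model of Section 3. (i) We prove that $\gamma_{N,d}$ is minimax for $V$ within a factor $\log N$ for every $d\ge3$, even when $\lambda$ is arbitrarily close to $1$. (ii) For $d=2$ we prove a lower bound $N^{-1/3}$ and improve the upper bound to $(\log N/N)^{1/3}$. (iii) We obtain the improvement from a deterministic stability inequality in the plane, and show that its exponent is optimal and fails in every higher dimension. To our knowledge, no minimax lower bound for $V$ was previously available.

## 2 Preliminaries

We observe independent i.i.d. samples of sizes $n_0,n_1$ from the laws of $(Y(0),X)$ and $(Y(1),X)$, and set $N=\min(n_0,n_1)$. As in PIOT, known embeddings $g_a$ send the outcomes to a common space $\mathbb R^{d_Y}$. Covariates lie in $\mathbb R^{d_X}$, with $d_X,d_Y\ge1$ and $d=d_X+d_Y$. For a fixed penalty $\eta>0$, let $P_a$ be the law of
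$$\big(g_a(Y(a)),\sqrt\eta\,X\big)\in\mathbb R^d.$$
Let $Q$ be the orthogonal projection onto the outcome coordinates. We write $B_R$ for the closed ball of radius $R$ about the origin, $W_p$ for the Wasserstein distance and TV for total variation.

### 2.1 Baseline two-arm problems

**(Baseline 1) Penalized value.** The two-arm objective without competition constraints is
$$\Theta=\min_{\pi\in\Gamma(P_0,P_1)}\int|z_1-z_0|^2\,d\pi=W_2^2(P_0,P_1),$$
where $\Gamma(P_0,P_1)$ is the set of couplings.

**(Baseline 2) Outcome cost.** With $\pi^\star$ the minimizer, put
$$V=\int|Q(z_1-z_0)|^2\,d\pi^\star.$$
This is the estimand of Lin et al. (2025) and of Lemma 1 and Algorithm 2 in PIOT. The plug-in estimator $\widehat V$ replaces $\pi^\star$ by any optimal coupling of the empirical measures.

The true joint law pays no covariate penalty. Hence $V\le\Theta\le\mathbb E|g_1(Y(1))-g_0(Y(0))|^2$, and both baselines are valid causal bounds.

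## 3 Our framework

**Assumption 1 (Curved geometry).** For $\lambda>1$, the class $\mathcal P_\lambda$ consists of the pairs $(P_0,P_1)$ such that:

1. both laws are supported in $B_1$;
2. they have the same covariate marginal;
3. $P_1=T_\#P_0$, where $T=\nabla\varphi$, $\varphi\in C^2(\mathbb R^d)$ and $\lambda^{-1}I\preceq\nabla^2\varphi\preceq\lambda I$.

The subclass $\mathcal P_\lambda^\infty$ also requires $C^\infty$ densities and $\varphi\in C^\infty$, with no further uniform bounds.

Under condition 3, the optimal coupling is unique and is induced by $T$. Lin et al. impose this condition after a linear change of variables, which changes $\lambda$ by a factor of at most $\max(\eta,1/\eta)$.

**Circulation.** Write $x\wedge y=x_1y_2-x_2y_1$ and $\|f\|=\sup|f|+\sup|\nabla f|+\mathrm{Lip}(\nabla f)$. For a probability measure $\mu$, define
$$\nu_f=(\mathrm{id}+\nabla f)_\#\mu,\qquad \omega(f)=\int x\wedge\nabla f(x)\,d\mu(x).$$
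If $\|f\|<1$, then $\mathrm{id}+\nabla f$ is an optimal map, and $\omega(f)$ is its net rotation about the origin. Appendix B builds pairs in $\mathcal P^\infty_\lambda$ for which $V$ equals a fixed multiple of $\omega$, up to marginal moments and lower-order terms.

**Scope and challenges.** A gradient has zero circulation around every closed curve. To rotate the mass, $f$ must therefore rise where $\mu$ is heavy and fall where $\mu$ is light. The Hessian bound limits how sharply it can do so, and the sample must not reveal the direction of rotation. The balance between these two requirements sets the rates.

## 4 Theoretical result

The rates below are up to constants. The last column follows from Chizat et al. (2020, Theorem 2), for equal sample sizes.

| Dimension | Lower bound $r_{N,d}$ for $V$ (new) | Plug-in upper bound for $V$ | Upper bound for $\Theta$ |
|---|---|---|---|
| $d=2$ | $N^{-1/3}$ | $(\log N/N)^{1/3}$ (new) | $N^{-1/2}$ |
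| $d=3$ | $N^{-1/4}/\log N$ | $N^{-1/4}$ | $N^{-1/2}$ |
| $d=4$ | $N^{-1/4}$ | $N^{-1/4}\sqrt{\log N}$ | $N^{-1/2}\log N$ |
| $d\ge5$ | $N^{-1/d}/(\log N)^{1-1/d}$ | $N^{-1/d}$ | $N^{-2/d}$ |

The second column defines $r_{N,d}$.

### 4.1 Hidden circulation and minimax lower bounds

**Proposition 1 (Hidden circulation).** *Fix $d\ge2$ and $\varepsilon\in(0,1)$. There is $c>0$ such that, for all large $N$, there exist an atomless probability measure $\mu$ on $B_d$ and finitely supported priors $\Pi_+,\Pi_-$ on $\{f:\|f\|\le\varepsilon\}$ with the following properties.*

- *(H1) On the support of $\Pi_\pm$, we have $\pm\omega(f)\ge c\,r_{N,d}$.*
- *(H2) Uniformly on both supports, $\int|\nabla f|^2d\mu+\big|\int xx^\top d(\nu_f-\mu)\big|=o(r_{N,d})$.*
- *(H3) $\mathrm{TV}\big(\mathbb E_{\Pi_+}\nu_f^{\otimes2N},\,\mathbb E_{\Pi_-}\nu_f^{\otimes2N}\big)\le1/10$.*

For $d\le4$, the mass slides along a long coil. Its cross-section is a space-filling curve with gaps, in the spirit of Osgood (1903) and of Whitney's (1935) function that is nonconstant along an arc of critical points.

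For $d\ge5$, the mass lies on many circles whose densities carry fine ripples. The relative phase of the ripples selects the direction of rotation. We hide that phase by moment matching, a method used for functional estimation by Lepski et al. (1999) and Cai & Low (2011).

**Theorem 1 (Minimax lower bound).** *Fix $d_X,d_Y\ge1$ and $\lambda>1$, and let $n_0=n_1=N$. There is $c=c(d,\lambda)>0$ such that the following hold for all large $N$.*

*(a) Every estimator $\widetilde V$ satisfies*
$$\sup_{\mathcal P_\lambda^\infty}\Pr\big(|\widetilde V-V|\ge c\,r_{N,d}\big)\ge\frac25 .$$

*(b) If a statistic satisfies $\Pr(\mathrm{LCB}\le V)\ge1-\alpha$ throughout $\mathcal P_\lambda^\infty$, then*
$$\sup_{\mathcal P_\lambda^\infty}\Pr\big(V-\mathrm{LCB}\ge c\,r_{N,d}\big)\ge\frac45-\alpha .$$

The theorem covers dual, cross-fitted and debiased procedures. It rules out a uniform root-$N$ rate for $V$ under Assumption 1 in every dimension. The hard laws depend on $N$, so it does not address limit theorems at a fixed law.

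**Remark 1 (Additional arms).** Take a fixed number $K+1$ of arms, the cost $\sum_{a<b}|z_a-z_b|^2$, no competition constraints, and $P_1=\dots=P_K$. With $Z\sim P_0$, the coupling $(Z,TZ,\dots,TZ)$ is the only one that minimizes every pairwise term. Its outcome cost is $KV$. Theorem 1 at sample size $KN$ therefore gives the same lower bound for this problem.

### 4.2 A faster rate in the plane

**Theorem 2 (Planar stability).** *Let $d=2$ and let $T=\nabla\varphi$ satisfy the smoothness and Hessian bounds in Assumption 1. Let $\mu,\mu'$ be probability measures on $B_1\cap T^{-1}(B_1)$, and let $\pi$ be any optimal coupling of $\mu$ and $T_\#\mu'$. If $H\in C^2(\mathbb R^4)$ has first and second derivatives bounded by $1$, then*
$$\Big|\int H\,d\pi-\int H(x,Tx)\,d\mu(x)\Big|\le C_\lambda\,W_1(\mu,\mu')^{2/3}.$$
*The exponent $2/3$ cannot be increased. For $d\ge3$, the inequality fails for every exponent above $1/2$, even with $T=\mathrm{id}$.*

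The proof closes the discrepancy between the two couplings into loops. In the plane, these split into simple loops, each enclosing a bounded area. In three dimensions, a simple loop can wind many times, which is what the coil exploits.

### 4.3 Finite-sample risk

**Theorem 3 (Plug-in upper bound).** *For $N\ge2$,*
$$\sup_{\mathcal P_\lambda}\mathbb E|\widehat V-V|\le C_{d,\lambda}\begin{cases}(\log N/N)^{1/3},&d=2,\\ \gamma_{N,d},&d\ge3.\end{cases}$$

The case $d\ge3$ is the bound of Lin et al. (2025), and we include its short proof for completeness. By Theorems 1 and 3, the minimax exponent over $\mathcal P_\lambda$ is $1/3$ for $d=2$, $1/4$ for $d=3,4$, and $1/d$ for $d\ge5$.

**Remark 2 (Keeping the penalty).** PIOT writes $\Theta^L_\oplus$ for both $\Theta$ and $V$. The table shows that these are different statistical problems. Over $\mathcal P_\lambda$, the value $\Theta$ is polynomially easier to estimate in every dimension, although it is at least as tight a causal bound.

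## 5 Conclusion and discussion

Under Assumption 1, the plug-in estimator of the outcome cost is minimax within a factor $\log N$ in every dimension. The exponent in the profile $\gamma_{N,d}$ can be improved for $V$ exactly when $d=2$.

Two questions remain open. We have not closed the logarithmic gaps. Also, our hard densities concentrate on thin sets, so the lower bounds do not cover densities that are uniformly bounded above and below.

## A The proof of Proposition 1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $d$.

We use Whitney's extension theorem (Stein, 1970, Ch. VI, Theorem 4). Let $E\subset\mathbb R^d$ be compact. Suppose that $\Phi:E\to\mathbb R$ and $v:E\to\mathbb R^d$ satisfy, for all $x,y\in E$,
$$|\Phi|,|v|\le b,\qquad |v(y)-v(x)|\le b|y-x|,\qquad |\Phi(y)-\Phi(x)-\langle v(x),y-x\rangle|\le b|y-x|^2.\tag{1}$$
Then some $f$ with $\|f\|\le Cb$ has $\nabla f=v$ on $E$.

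We define $\Phi$ and $v$ along curves $\gamma$, as functions of the parameter, with $\Phi'=\langle v,\gamma'\rangle$. In that case
$$\Phi(t)-\Phi(s)-\langle v(s),\gamma(t)-\gamma(s)\rangle=\int_s^t\langle v(u)-v(s),\gamma'(u)\rangle\,du.\tag{2}$$

### A.1 Coils: $d=2,3,4$

**Step 1 (Cross-section).** Let $k=d-1$ and $M=2^{nk}$. List $\{0,\dots,2^n-1\}^k$ in Hilbert order $h_0,\dots,h_{M-1}$ (Sagan, 1994, Ch. 2), using the natural order if $k=1$. Consecutive points are lattice neighbours, and each dyadic cube of side $2^j$ is visited in $2^{jk}$ consecutive steps. Put
$$G(i)=\sum_{j=0}^{n-1}2^{jk/2}\lfloor i/2^j\rfloor,\qquad D=2^n\sum_{j=0}^{n-1}2^{j(k/2-1)}\asymp\begin{cases}M,&k=1,\\ \sqrt M\log M,&k=2,\\ \sqrt M,&k=3.\end{cases}$$
Applying $G$ coordinatewise, let $\sigma_i=G(h_i)/D\in[0,1]^k$.

For $i\ne i'$, take the largest $j$ with $2^{jk}\le|i-i'|$. Then $h_i$ and $h_{i'}$ lie in different dyadic cubes of side $2^j$. Every summand of $G$ is nondecreasing, so
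$$|\sigma_i-\sigma_{i'}|^2\ge 2^{jk}/D^2\ge|i-i'|/(8D^2).$$

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Interpolate by $\sigma(i+t)=\sigma_i+\chi(t)(\sigma_{i+1}-\sigma_i)$. Each segment is an edge of a rectangular grid. The distance between two such edges is attained at endpoints, as one checks coordinate by coordinate. Therefore
$$|\sigma(s)-\sigma(t)|^2\ge|s-t|/(24D^2)\qquad\text{if }|s-t|\ge3.$$

**Step 2 (Potential).** Write $\sigma=(r-1,w)$, with $r\in[1,2]$ and $w\in[0,1]^{d-2}$. On $[0,L]$, where $L=M-1$, define
$$\gamma(t)=\big(r(t)\cos t,\ r(t)\sin t,\ w(t)\big)\in B_d.$$
Then $|\gamma'|,|\gamma''|\le C$. The distance $|\gamma(s)-\gamma(t)|$ is always at least $|\sigma(s)-\sigma(t)|$. It is also at least $2|s-t|/\pi$ when $|s-t|\le3$. Hence
$$\min(|s-t|,|s-t|^2)\le CD^2|\gamma(s)-\gamma(t)|^2.\tag{3}$$

For small $\delta>0$ and $t\in[L/4,3L/4]$, set
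$$v(t)=\gamma(t\pm\delta)-\gamma(t),\qquad \Phi(t)=\int_{L/4}^t\langle v,\gamma'\rangle.$$
We have $|v|,|v'|\le C\delta$ and $|\Phi|\le C\delta M\le C\delta D^2$. Thus $|v(s)-v(t)|\le C\delta\min(1,|s-t|)$, and (2) is at most $C\delta\min(|s-t|,|s-t|^2)$ in absolute value.

By (3), condition (1) holds with $b=C\delta D^2$. We obtain $f_\pm$ with $\|f_\pm\|\le C\delta D^2$ such that $\mathrm{id}+\nabla f_\pm$ sends $\gamma(t)$ to $\gamma(t\pm\delta)$. Let $\Pi_\pm$ be the point mass at $f_\pm$.

**Step 3 (Parameters).** Take the largest $n$ with $MD^2\le\sqrt N$, and put $\delta=c_0M/\sqrt N$. Then $\|f_\pm\|\le Cc_0$. Since $MD^2\asymp\sqrt N$, the order of $M$ is $N^{1/6}$, $N^{1/4}/\log N$ and $N^{1/4}$ for $d=2,3,4$ respectively. In each case $\delta\asymp c_0r_{N,d}$.

**Step 4 (Verification).** Fix a smooth $\rho\ge0$ supported in $[1/4,3/4]$ with $\int\rho^2=1$. Let $\mu$ be the law of $\gamma(t)$ when $t$ has density $L^{-1}\rho(t/L)^2$. It is atomless by (3). The identity
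$$\gamma(t)\wedge\gamma(t\pm\delta)=\pm r(t)r(t\pm\delta)\sin\delta$$
gives (H1).

The squared Hellinger distance between the density of $t$ and any translate by at most $2\delta$ is at most $4\delta^2\|\rho'\|_2^2/L^2\le Cc_0^2/N$. So the TV distance in (H3) is at most $Cc_0$, and
$$\mathrm{TV}(\mu,\nu_{f_\pm})\le CN^{-1/2}.\tag{4}$$
Together with $|v|\le C\delta$, this gives (H2). A small enough $c_0$ gives (H3) and $\|f_\pm\|\le\varepsilon$.

### A.2 Rippled circles: $d\ge5$

Fix a small constant $\tau>0$, depending only on $d$ and $\varepsilon$. Let $L=\lceil\log N\rceil$. Let $m$ be the least integer with $m^d\ge2e^3N/L$, and let $\ell$ be the least multiple of $8\pi$ with $\tau\ell\ge\pi(L+2)$. Put
$$p=\frac{2\pi}{m\ell}\asymp\tau\,r_{N,d}.$$
Note that $\ell=o(m)$.

**Step 1 (One cell).** Fix a smooth $1$-periodic function $\Psi$ with mean zero that vanishes on $[-1/10,1/10]$ and equals $1$ on $[1/5,3/5]$. Let $\psi(y)=\Psi(y/\ell)$. Let $a$ be $\ell$-periodic, equal to $\tau\sin x$ on $I=[\ell/4,\ell/2]$ and to zero on the rest of $[0,\ell]$. It is Lipschitz and has mean zero.

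For $|\theta|\le\tau\ell$ and $|t|\le\tau^2$, define
$$F(x)=x+a(x),\qquad G_\theta(y)=y+\tau\sin y+\theta\psi(y),\qquad U=G_\theta^{-1}(F+t),\qquad u(x)=U(x)-x.$$
This is the usual shifted-quantile form of transport on a circle (Delon et al., 2010). Both $F'$ and $G_\theta'$ equal $1+O(\tau)$. The function $u$ is $\ell$-periodic, and
$$u=a+t-\tau\sin U-\theta\psi(U),\qquad |u|\le C\tau\ell\le\ell/20,\qquad |u'|\le C\tau.\tag{5}$$

We compute two averages of $u$. Put $g=G_\theta-\mathrm{id}$, so that $u=t+a-g(U)$. Over a period, $\int a\,dF=\int a(1+a')=0$. Since $dF=d(G_\theta\circ U)$, we also have $\int g(U)\,dF=\int g(1+g')=0$. Hence
$$\frac1\ell\int_0^\ell u\,dF=t.\tag{6}$$

Integration by parts now gives $\int_0^\ell u\,dx=t\ell+\int_Iau'\,dx$. For $x\in I$, (5) places $U(x)$ where $\psi=1$. So on $I$ we have $U=x-\theta+O(\tau)$, and
$$u'=\frac{1+\tau\cos x}{1+\tau\cos U}-1=\tau\cos x-\tau\cos(x-\theta)+O(\tau^2).$$
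The interval $I$ consists of whole periods of $\sin$, so $\int_Iau'=-\tau^2(\ell/8)\sin\theta+O(\tau^3\ell)$. Also $|p^{-1}\sin(pu)-u|\le C\tau^3\ell/m^2$. For large $N$ we conclude that
$$\mathcal E(\theta,t):=\frac1{p\ell}\int_0^\ell\sin(pu)\,dx=t-\frac{\tau^2}{8}\sin\theta+O(\tau^3).\tag{7}$$

**Step 2 (Interlacing zeros).** Let $t_\pm=\pm\tau^2/16$. By (7), for small $\tau$, each continuous function $\mathcal E(\cdot,t_\pm)$ has opposite signs at the two ends of every interval $[(j-\frac12)\pi,(j+\frac12)\pi]$ with $0\le j\le L+1$. Choose $\theta_j$ in the interior of the $j$th interval so that
$$\mathcal E(\theta_j,t_+)=0\ \text{ for even }j,\qquad \mathcal E(\theta_j,t_-)=0\ \text{ for odd }j.\tag{8}$$

The divided-difference weights $c_j=\prod_{i\ne j}(\theta_j-\theta_i)^{-1}$ alternate in sign and satisfy $\sum_jc_j\theta_j^q=0$ for $0\le q\le L$. Normalize $|c_j|$ separately over even and odd $j$. This gives laws $w_+$ and $w_-$, on the even and odd nodes respectively, whose first $L$ moments agree.

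**Step 3 (Assembly).** For each $(r-1,w)\in\{0,1/m,\dots,(m-1)/m\}^{d-1}$, take the circle
$$\gamma(x)=(r\cos px,\ r\sin px,\ w),\qquad x\in\mathbb R/m\ell\mathbb Z.$$
Split each circle into the $m$ cells $[i\ell,(i+1)\ell)$. Let $\mu$ give every cell mass $m^{-d}$, with conditional density $F'/\ell$.

Under $\Pi_\pm$, give the cells independent labels $\theta\sim w_\pm$. On each cell, use the functions $G=G_\theta$ and $u$ that belong to $(\theta,t_\pm)$.

Within $\ell/10$ of a cell endpoint, $G$ does not depend on the label. By (5), neither does $u$ within $\ell/20$ of an endpoint. The pieces therefore join continuously, and $G(x+u(x))=F(x)+t_\pm$ holds around each circle. So the map $\gamma(x)\mapsto\gamma(x+u(x))$ sends $\mu$ to a law that gives every cell mass $m^{-d}$, with conditional density $G_\theta'/\ell$.

**Step 4 (Potential).** Put
$$v(x)=\gamma(x+u(x))-\gamma(x),\qquad \Phi(x)=\int_0^x\langle v,\gamma'\rangle=pr^2\int_0^x\sin(pu).$$
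By (8), $\Phi$ vanishes at every cell endpoint, so it is well defined on the circle. By (5),
$$|v|\le C\tau/m,\qquad |v'|\le C\tau p,\qquad |\Phi|\le C\tau/m^2.$$

Two points on one circle have parameters with $p|x-x'|\le\pi$, and their distance is at least $2p|x-x'|/\pi$. For such points, (1) holds with $b=C\tau$, by (2) and the bound on $v'$. Points on different circles are at least $1/m$ apart. For them, (1) follows from the bounds on $v$ and $\Phi$. Hence $v=\nabla f$ on the support of $\mu$, for some $f$ with $\|f\|\le C\tau\le\varepsilon$.

**Step 5 (Verification).** We have $\gamma\wedge v=r^2\sin(pu)$. By (6), its $\mu$-average on any cell is $r^2pt_\pm+O(m^{-3})$. This gives (H1).

On each cell, $G-F$ has mean zero and is $O(\ell)$. It therefore has a periodic primitive of size $O(\ell^2)$. The entries of $\gamma\gamma^\top$ have second derivatives $O(p^2)$. Two integrations by parts give
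$$\Big|\int xx^\top d(\nu_f-\mu)\Big|\le Cp^2\ell^2\le Cm^{-2}.$$
Also $|v|^2\le Cm^{-2}$. Since $m^{-2}=o(p)$, (H2) follows.

The cell counts of $2N$ draws from $\nu_f$ have a law that does not depend on the labels. Given the cell of each draw, the cells are independent under either mixture. The density $G'_\theta/\ell$ is affine in $\theta$, so the likelihood of at most $L$ draws in one cell is a polynomial of degree at most $L$ in $\theta$. Its averages under $w_+$ and $w_-$ agree. The TV distance in (H3) is thus at most the probability that some count exceeds $L$. That probability is at most
$$m^d\Big(\frac{2eN}{m^dL}\Big)^L\le m^de^{-2L}=O(1/N).\qquad\square$$

## B The proof of Theorem 1

Order the coordinates so that $Qe_1=e_1$ and $Qe_2=0$. Let $R=d+2$ and $q(z)=|z|^2/2$. For a small $s=s(d,\lambda)\in(0,\log 2)$, let $S$ be the identity matrix with its leading $2\times2$ block replaced by
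$$\begin{pmatrix}\cosh s&\sinh s\\ \sinh s&\cosh s\end{pmatrix}.$$

**Step 1 (Embedding in the causal model).** Suppose that $\tilde\mu$ has a smooth density supported in $B_{d+1}$, and that $\tilde f$ is smooth with $\|\tilde f\|\le s$. Put
$$\tilde\nu=(\mathrm{id}+\nabla\tilde f)_\#\tilde\mu,\qquad \rho_0=(S^{-1})_\#\tilde\mu,\qquad \rho_1=S_\#\tilde\nu.$$
Both $\rho_0$ and $\rho_1$ have smooth densities supported in $B_{2R}$. Fix a smooth cutoff $\chi$ that equals $1$ on $B_{2R}$ and is supported in $B_{3R}$. Set
$$\varphi_0(z)=q(z)+\chi(z)\big[q(Sz)-q(z)+\tilde f(Sz)\big].$$
Then $\nabla\varphi_0$ sends $\rho_0$ to $\rho_1$, and $|\nabla^2\varphi_0-I|\le C_ds$. For small $s$, both $\varphi_0$ and its Legendre transform $\varphi_0^*$ are smooth with Hessians between $\lambda^{-1}I$ and $\lambda I$. Both equal $q$ outside $B_{3R}$.

Let $b=4Re_1$, and let a superscript $\pm$ denote translation by $\pm b$. Define
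$$P_0=\tfrac12(\rho_0^-+\rho_1^+),\qquad P_1=\tfrac12(\rho_1^-+\rho_0^+).$$
The covariate marginals agree because $b$ is an outcome direction. The gradient of
$$\varphi(z)=q(z)+(\varphi_0-q)(z+b)+(\varphi_0^*-q)(z-b)$$
sends $P_0$ to $P_1$. The two perturbations have disjoint supports, so $\varphi$ has the required Hessian bounds. Shrinking space by the factor $7R$ preserves these bounds and gives a pair in $\mathcal P_\lambda^\infty$. For this pair,
$$(7R)^2V=\int\Lambda\big(x,x+\nabla\tilde f(x)\big)\,d\tilde\mu,\qquad \Lambda(x,y)=|Q(Sy-S^{-1}x)|^2.\tag{9}$$

**Step 2 (The outcome cost detects circulation).** Direct multiplication gives
$$\langle x,S^{-1}QSy\rangle=\langle x,D_0y\rangle+\tfrac12\sinh(2s)\,x\wedge y$$
for a diagonal matrix $D_0$. Hence there are fixed quadratic forms $q_0,q_1$ such that
$$\Lambda(x,y)=q_0(x)+q_1(y)+\langle y-x,D_0(y-x)\rangle-\sinh(2s)\,x\wedge y.$$

Apply Proposition 1 with $\varepsilon$ a small multiple of $s$, to be fixed in Step 3. Write $r=r_{N,d}$, $A(f)=\int\Lambda(x,x+\nabla f)\,d\mu$ and $A_0=\int(q_0+q_1)\,d\mu$. By (H1) and (H2), there is $c_1>0$ such that, for large $N$,
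$$A(f)\le A_0-2c_1r\ \text{ under }\Pi_+,\qquad A(f)\ge A_0+2c_1r\ \text{ under }\Pi_-.\tag{10}$$

**Step 3 (Smoothing).** Draw $f\sim\Pi_\pm$ and, independently, i.i.d. points $\xi_1,\dots,\xi_J\sim\mu$. Let $K_h$ be a smooth probability density supported in $B_h$, with $h\le1$. Define the densities
$$\tilde\mu=\frac1J\sum_jK_h(\cdot-\xi_j),\qquad \tilde\nu=\frac1J\sum_jK_h\big(\cdot-\xi_j-\nabla f(\xi_j)\big).$$

Suppose that the $\xi_j$ are more than $6h$ apart. Let $f_j$ be the affine Taylor polynomial of $f$ at $\xi_j$. Fix a smooth $\chi_0$ that equals $1$ on $B_2$ and is supported in $B_3$, and put
$$\tilde f=K_h*\Big[f-\sum_j\chi_0\Big(\frac{\cdot-\xi_j}{h}\Big)(f-f_j)\Big].$$
Within $3h$ of $\xi_j$ we have $|f-f_j|\le C\varepsilon h^2$ and $|\nabla(f-f_j)|\le C\varepsilon h$. So $\|\tilde f\|\le C_d\varepsilon$, and we fix $\varepsilon$ so that this is at most $s$. Moreover, $\nabla\tilde f=\nabla f(\xi_j)$ within $h$ of $\xi_j$. Thus $\tilde\nu=(\mathrm{id}+\nabla\tilde f)_\#\tilde\mu$, and Step 1 applies.

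Let $\mathcal G$ be the event that the points are $6h$-separated and that the integral in (9) is within $c_1r$ of $A(f)$. For fixed $N$, take $J$ large and then $h$ small. The priors are finite and $\mu$ is atomless, so the law of large numbers gives $\Pr(\mathcal G^c)\le1/50$ under both priors. We also take $J$ so large that $4N$ uniform draws from $\{1,\dots,J\}$ contain a repeat with probability at most $1/50$.

**Step 4 (Testing).** Condition the two priors on $\mathcal G$, and take $2N$ draws from each of $\tilde\mu$ and $\tilde\nu$. Removing the conditioning changes the law of these draws by at most $1/50$ in TV.

Without the conditioning, and given that no index repeats, the draws are distributed as samples from $\mu$ and $\nu_f$ with independent $K_h$ noise added. By (H3), the two conditioned mixtures are therefore within $1/10+4/50<1/5$ in TV.

An observation from $P_0$ or $P_1$ is a fixed function of a fair coin and one fresh draw from $\tilde\mu$ or $\tilde\nu$. So the two mixture laws $\mathbb P_\pm$ of the causal data are also within $1/5$ in TV. Put $V_0=A_0/(7R)^2$ and $c=c_1/(7R)^2$. By (9) and (10), $V\le V_0-cr$ under the first prior and $V\ge V_0+cr$ under the second.

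Every estimator has $\mathbb P_+(\widetilde V\ge V_0)+\mathbb P_-(\widetilde V<V_0)\ge4/5$, which proves (a).

In (b), validity gives $\mathbb P_+(\mathrm{LCB}\le V_0)\ge1-\alpha$. Hence $\mathbb P_-(\mathrm{LCB}\le V_0)\ge4/5-\alpha$, and under the second prior this event implies $V-\mathrm{LCB}\ge cr$. $\square$

## C The proof of Theorem 2

Here constants depend only on $\lambda$, and $\kappa=1/(1+\lambda)$. Let $f:\mathbb R^2\to\mathbb R$ have a $1$-Lipschitz gradient. Call an oriented polygonal path $z$ *ascending* if
$$\langle\nabla f(z),z'\rangle\ge\frac{\kappa}{56}\,|\nabla f(z)|\,|z'|\quad\text{almost everywhere}.$$
Fix $\delta\in(0,1]$. The *slow length* of a path is the length of the part on which $|\nabla f|\le\delta$.

**Lemma 1 (Bending a segment).** *Let $|e|=1$ and $r>0$. Suppose that $|\nabla f(a)|\le2r$ and that $\langle\nabla f(a+te),e\rangle\ge\kappa t$ for $t\in[0,r]$. Then there is an ascending path from $a$ to $a+re$ with length at most $2r$ and slow length at most $56\delta/\kappa$.*

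*Proof.* Write $\nabla f(a)=Pn$, with $P\ge0$ and $|n|=1$. Let $s$ be the tent function on $[0,r]$ with $s(0)=s(r)=0$ and peak $s(P/4)=P/4$. If $P=0$, take $s=0$. Since $P/4\le r/2$, we have $|s'|\le1$ and $0\le s(t)\le t$. Put $\beta=\kappa/14$ and
$$z(t)=a+te+\beta s(t)n.$$
Then $|z'|\le2$, $|\nabla f(z)-Pn|\le2t$ and $\langle\nabla f(z),e\rangle\ge(\kappa-\beta)t$.

For $t<P/4$, we have $s'=1$ and $\langle\nabla f(z),n\rangle\ge P/2$. So $\langle\nabla f(z),z'\rangle\ge(\kappa-\beta)t+\beta P/2$.

For $t>P/4$, we have $|\nabla f(z)|\le P+2t\le6t$. So $\langle\nabla f(z),z'\rangle\ge(\kappa-7\beta)t=\kappa t/2$.

In both cases $\langle\nabla f(z),z'\rangle\ge\frac\kappa{28}(P+2t)$. Since $|\nabla f(z)|\le P+2t$ and $|z'|\le2$, the path is ascending. The same inequality gives $|\nabla f(z(t))|\ge\kappa t/28$, which bounds the slow length. $\square$

**Lemma 2 (Area of a nearly ascending loop).** *Let $\Gamma\subset B_6$ be an oriented simple closed polygon. Suppose that some of its edges are marked, that the marked edges have total length $G$, and that the unmarked edges are ascending with total slow length $\Sigma$. Then $\Gamma$ encloses area at most $C(\Sigma+G/\sqrt\delta)$.*

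*Proof.* Let $\ell$ be the length of $\Gamma$, $M=\max_\Gamma|\nabla f|$ and $I=\int_\Gamma|\nabla f|\,ds$. Since $\oint df=0$, the rise of $f$ on unmarked edges is at most $MG$. Hence $I\le C_1MG$, where $C_1=1+56/\kappa$.

If $M>\ell$, then $|\nabla f|\ge M/2$ on all of $\Gamma$. So $\ell\le2C_1G$.

If $M\le\ell$, then $|\nabla f|\ge M/2$ on an arc of length $M$ centred at a maximizer. So $M^2/2\le C_1MG$, which gives $I\le2C_1^2G^2$. Therefore $\ell\le G+\Sigma+2C_1^2G^2/\delta$.

In both cases $\ell\le C(\Sigma+G+G^2/\delta)$. By the isoperimetric inequality, the area is at most $\min(36\pi,\ell^2/4\pi)\le C\min(1,\ell)$. The claim follows from $\min(1,G^2/\delta)\le G/\sqrt\delta$. $\square$

**Step 0 (Reduction to matchings).** The support of $\pi$ lies in the subdifferential of a proper lower semicontinuous convex function $\hat\varphi$. Also, $\pi$ is a weak limit of uniform measures on finite lists of points from its support. Each of these is an optimal coupling of its own marginals, and both sides of the claimed inequality pass to the limit. So we may assume that
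$$\pi=\frac1n\sum_{i=1}^n\delta_{(x_i,y_i)},\qquad y_i\in\partial\hat\varphi(x_i).$$
Put $w_i=T^{-1}y_i$ and $W=W_1(\mu,\mu')$.

The Bregman divergence $\mathcal D(x,w)=\varphi(x)-\varphi(w)-\langle Tw,x-w\rangle$ lies between $|x-w|^2/(2\lambda)$ and $\lambda|x-w|^2/2$. By optimality of $\pi$, the identity minimizes $\sum_i\mathcal D(x_{\sigma(i)},w_i)$ over permutations $\sigma$. Thus, in any dimension,
$$\frac1n\sum_i|x_i-w_i|^2\le\lambda^2W_2^2(\mu,\mu')\le2\lambda^2W.\tag{11}$$
This is the known stability estimate (Manole et al., 2024; Balakrishnan & Manole, 2025). It settles the case $W=0$, so assume $W>0$.

**Step 1 (A smooth height function).** We use Minty's (1962) coordinate $x+y$. For a proper lower semicontinuous convex $\psi$, the envelope
$$e_\psi(z)=\min_x\{\psi(x)+|z-x|^2/2\}$$
is convex with a $1$-Lipschitz gradient, and $\nabla e_\psi(x+y)=y$ whenever $y\in\partial\psi(x)$ (Moreau, 1965).

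Put $\mathsf Y=\nabla e_\varphi$, $\hat{\mathsf Y}=\nabla e_{\hat\varphi}$ and $f=e_{\hat\varphi}-e_\varphi$. Both Hessians lie between $0$ and $I$ almost everywhere, so $\nabla f$ is $1$-Lipschitz. The map $\mathsf Y$ is $C^1$, and the bounds on $\nabla^2\varphi$ give
$$\kappa I\preceq D\mathsf Y\preceq(1-\kappa)I.$$

**Step 2 (Ascending paths).** Fix $i$ with $x_i\ne w_i$ and drop the index. Set
$$a=x+Tx,\qquad m=x+y,\qquad b=w+y.$$
These points lie in $B_2$. They satisfy $\mathsf Y(a)=Tx$ and $\hat{\mathsf Y}(m)=\mathsf Y(b)=y$. Write $m-a=r_1e$ and $b-m=r_2e'$, with unit vectors $e,e'$ and $0<r_1,r_2\le2$.

For $t\in[0,r_1]$, the Lipschitz bounds give
$$\langle\hat{\mathsf Y}(a+te),e\rangle\ge\langle y,e\rangle-(r_1-t)=\langle Tx,e\rangle+t,\qquad \langle\mathsf Y(a+te),e\rangle\le\langle Tx,e\rangle+(1-\kappa)t.$$
Hence $\langle\nabla f(a+te),e\rangle\ge\kappa t$.

For $t\in[0,r_2]$, monotonicity gives
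$$\langle\hat{\mathsf Y}(b-te'),e'\rangle\ge\langle y,e'\rangle,\qquad \langle\mathsf Y(b-te'),e'\rangle\le\langle y,e'\rangle-\kappa t.$$
Hence $\langle\nabla f(b-te'),e'\rangle\ge\kappa t$.

Finally,
$$\nabla f(m)=\mathsf Y(b)-\mathsf Y(m)=(\mathrm{id}-\mathsf Y)(m)-(\mathrm{id}-\mathsf Y)(a).$$
So $|\nabla f(m)|\le\min(r_1,r_2)$, and therefore $|\nabla f(a)|\le2r_1$ and $|\nabla f(b)|\le2r_2$.

Apply Lemma 1 to $f$ from $a$ to $m$. Apply it to $-f$ from $b$ to $m$, and reverse that path. Joining the two gives an ascending path $\Gamma_i\subset B_6$ from $a_i$ to $b_i$. Its length is at most $C|x_i-w_i|$ and its slow length is at most $C\delta$. If $x_i=w_i$, take the constant path at $a_i=b_i$.

**Step 3 (Closing the loops).** Choose a permutation $\sigma$ with $\sum_i|w_i-x_{\sigma(i)}|=nW$. Add a marked segment from each $b_i$ to $a_{\sigma(i)}$. These segments have total length at most $(1+\lambda)nW$.

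Subdivide all edges at crossings and at vertices of other edges. The result is a finite directed multigraph in the plane, with equal in-degree and out-degree at each vertex. Its edges split into directed cycles without repeated vertices. Each cycle is either a simple closed polygon or one segment traversed in both directions. By Lemma 2, the areas enclosed by these cycles sum to at most
$$Cn\big(\delta+W/\sqrt\delta\big).\tag{12}$$

**Step 4 (Green's formula).** Let $v(z)=\nabla_yH\big(z-\mathsf Y(z),\mathsf Y(z)\big)$, and consider the one-form $\zeta=v_1\,d\mathsf Y_1+v_2\,d\mathsf Y_2$. The function $v$ is bounded, and both $v$ and $\mathsf Y$ are $C^1$ with bounded derivatives. Taylor's formula gives
$$\int_{\Gamma_i}\zeta=\langle v(a_i),y_i-Tx_i\rangle+O(|x_i-w_i|^2)=H(x_i,y_i)-H(x_i,Tx_i)+O(|x_i-w_i|^2).$$
The integrals of $\zeta$ over the marked segments total $O(nW)$.

By Green's formula, the integral of $\zeta$ around a simple closed polygon equals $\pm\int\sum_k dv_k\wedge d\mathsf Y_k$ over its interior. For $C^1$ maps, this follows by mollifying $\mathsf Y$. So the integral is at most $C$ times the enclosed area in absolute value. A segment traversed in both directions contributes zero. Combining these facts with (11) and (12),
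$$\Big|\frac1n\sum_i\big[H(x_i,y_i)-H(x_i,Tx_i)\big]\Big|\le C\big(\delta+W/\sqrt\delta+W\big).$$
Since $W\le2$, the choice $\delta=(W/2)^{2/3}$ proves the inequality.

**Step 5 (Sharpness).** Take $T=\mathrm{id}$ and the measures $\mu,\nu_{f_+}$ of Appendix A.1, scaled into $B_1$. Let $H$ be a fixed positive multiple of $x\wedge y$, cut off outside $B_1\times B_1$. By (4), $W_1\le CN^{-1/2}$. By (H1), the left side of the inequality is at least $cN^{-1/3}$ for $d=2$, and at least $cN^{-1/4}/\log N$ for $d=3$. These bounds exclude exponents above $2/3$ and $1/2$ respectively. The second example embeds in every higher dimension. $\square$

## D The proof of Theorem 3

Let $\widehat P_0,\widehat P_1$ be the empirical laws, and put $\mu=\widehat P_0$ and $\mu'=(T^{-1})_\#\widehat P_1$. Both are empirical measures of at least $N$ draws from $P_0$, and both are supported in $B_1\cap T^{-1}(B_1)$.

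Let $H(x,y)=|Q(y-x)|^2$ on $B_1\times B_1$, extended smoothly with compact support. The integral $\int H(x,Tx)\,d\mu$ is an average of bounded i.i.d. variables with mean $V$. Its expected error is therefore $O(N^{-1/2})$. It remains to bound
$$\Delta=\Big|\widehat V-\int H(x,Tx)\,d\mu\Big|.$$

For $d=2$, Theorem 2 gives $\Delta\le CW_1(\mu,\mu')^{2/3}$. For every law on the unit disc, the empirical measure of $n\ge2$ draws has expected $W_1$ error at most $C\sqrt{\log n/n}$ (Bobkov & Ledoux, 2021). The triangle inequality and Jensen's inequality give $\mathbb E\Delta\le C(\log N/N)^{1/3}$.

For $d\ge3$, inequality (11) and the approximation in Step 0 of Appendix C give $\Delta\le CW_2(\mu,\mu')$. For every law on $B_1$, the empirical measure of $n\ge2$ draws has expected squared $W_2$ error at most $C\gamma_{n,d}^2$ (Fournier & Guillin, 2015, Theorem 1). Hence $\mathbb E\Delta\le C\gamma_{N,d}$. $\square$
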